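# Non-Decaying Influence in Singularly Perturbed Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *continuous-time Bayesian network* (CTBN) with fast and slow components reduces, as the separation of scales grows, to a CTBN over the slow components. In the reduction of Friedman and Kupferman, a slow component acquires as a parent every slow component that reaches it through fast ones, however long the route. We show that these edges cannot in general be pruned, even approximately, under conditions that force exponential decay of influence in ordinary Bayesian networks. In our examples the fast components form a single directed path, have $d$ states each, and have all their transition rates in $[1,K]$ on the fast time scale. The constants $d$ and $K$ are very large but do not depend on the length of the path, and the rate matrices vary along it. For every $n$, there is such a network in which an effective rate is within $1/100$ of one plus the parity of $n$ slow components. A CTBN over the slow components that omits any of these $n$ edges is at total variation distance at least $1/10$ from the reduced process. The construction also gives a spatially inhomogeneous one-way particle system, with uniformly positive and bounded rates, that has two invariant distributions.

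## 1 Introduction

Continuous-time Bayesian networks (Nodelman et al. [2002]) describe a multi-component Markov process by a directed graph and a conditional rate matrix for each component. The description is compact as long as every component has few parents. When some components are much faster than the rest, Friedman and Kupferman [2006] showed how to eliminate them. The result is a CTBN over the slow components, in which each one inherits the *last slow ancestors* of its fast parents.

The reduced network has fewer nodes, but it may have exponentially more parameters. A path of fast components that is fed at $n$ places by slow components leaves its slow child with $n$ parents. It is natural to try to improve the reduction by keeping only the nearby ancestors. In an ordinary Bayesian network this is justified, since influence along a path of uniformly noisy variables decays exponentially. To defeat the noise, a layered network needs width that grows with its depth (Makur et al. [2020]).

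In a CTBN, however, a child sees the whole trajectory of its parent, so redundancy can be placed in time. The closest earlier results concern reliable storage in one dimension. Cirel'son [1978] stored a bit in a noisy cellular automaton whose rule varies in space and time. Gács [1986, 2001] did so with a homogeneous rule, and eventually in continuous time. A discrete-time automaton can be made one-way by viewing it in a moving frame, but this needs a common clock. The continuous-time construction of Gács needs no clock, but its cells communicate in both directions. Protocols for relaying a bit over many hops (Ling and Scarlett [2022]) are one-way, but use a common clock and noiseless memory that grows with the path. In the opposite direction, ergodicity is known for several classes of binary nearest-neighbor systems (Gray [1982]; Głuchowski and Menz [2026]).

A directed path in a CTBN has neither a common clock nor feedback. In this paper we show that it can nevertheless carry a bit arbitrarily far, with a bounded number of states and uniformly positive, bounded rates, if the rate matrices may vary along the path. To our knowledge this is the first such construction. It follows that these hypotheses allow no reduction of the parent sets of Friedman and Kupferman.

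## 2 Singularly perturbed CTBNs

A CTBN assigns to each component a rate matrix for every state of its parents. Suppose that the matrices of the fast components are multiplied by $1/\epsilon$, and that for every fixed state $\alpha$ of the slow components the fast ones are ergodic, with equilibrium distribution $\pi_{\cdot|\alpha}$. By Theorems 3.1 and 4.2 of Friedman and Kupferman [2006], the slow components converge as $\epsilon\to0$ to the *reduced CTBN*, whose rates are
$$\tilde q^{\,i}_{\alpha_i,\beta_i|\alpha}=\sum_\zeta \pi_{\zeta|\alpha}\,q^{\,i}_{\alpha_i,\beta_i|(\alpha,\zeta)}. \tag{1}$$
The parents of a component in the reduced graph are the slow components from which it can be reached by a directed path whose interior nodes are all fast.

We restrict attention to the following networks.

**Assumption 2.1** *The fast components form a directed path $X_1\to\cdots\to X_M$. Each has $d$ states and at most one slow parent. All off-diagonal entries of their conditional rate matrices lie in $[1,K]$, before multiplication by $1/\epsilon$.*

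Positivity of the rates implies the required ergodicity.

**Example 2.1** Under Assumption 2.1, the equilibrium distribution of each conditional rate matrix gives every state mass at least $1/(dK)$. If $\pi$ were the Bayesian network formed from these distributions, every step along the path would contract total variation by a factor $1-1/K$. To determine the law of $X_M$ to accuracy $\delta$, the nearest $O(K\log(1/\delta))$ slow ancestors would suffice.

## 3 Reduced CTBNs that cannot be pruned

The true equilibrium can behave very differently. Our main theorem, proved in Section 4 and Appendix A, is:

**Theorem 3.1** *For every $\delta>0$ there are constants $d,K,C$ with the following property. For every $n$ there is a CTBN satisfying Assumption 2.1, with $M\le Cn^C$ fast components and binary slow roots $Z_1,\dots,Z_n$ having one child each, and there is a binary function $\chi$ of the state of $X_M$, such that*
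$$\pi\big(\chi(X_M)=\alpha_1\oplus\cdots\oplus\alpha_n\,\big|\,Z=\alpha\big)\ge1-\delta\qquad\text{for all }\alpha\in\{0,1\}^n.$$

Take $\delta=1/100$, and let every $Z_i$ flip at rate $1/(100n)$. Give $X_M$ a binary slow child $Y$, with rate $1+\chi(X_M)$ from 0 to 1 and rate 1 from 1 to 0. The graph is then a polytree with in-degree at most two. Start with $Z$ uniform and $Y=0$.

**Corollary 3.1** *Consider any CTBN over $(Z_1,\dots,Z_n,Y)$ with this initial distribution, in which some $Z_i$ is not a parent of $Y$. The law of its trajectory on $[0,1]$ is at total variation distance at least $1/10$ from that of the reduced CTBN.*

*Proof.* Let $E$ be the event that either $Z(0)$ has even parity and nothing jumps in $[0,1]$, or $Z(0)$ has odd parity and the first jump is a jump of $Y$ in $[0,1]$. By (1), the reduced CTBN gives $E$ probability at least
$$\tfrac12\left[e^{-1.02}+e^{-0.01}(1-e^{-1.99})\right]>0.6.$$
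In the other CTBN, two initial states that differ only in $Z_i$ give $Y$ the same rate $q$. Their conditional probabilities of $E$ are at most $e^{-q}$ and $1-e^{-q}$, so $E$ has probability at most $1/2$. ∎

The same construction gives a statement about a single infinite system.

**Theorem 3.2** *There are $d,K$ and an infinite path $\cdots\to X_{-2}\to X_{-1}$ of $d$-state components, with site-dependent off-diagonal rates in $[1,K]$, that has at least two invariant distributions.*

## 4 Reliable paths of fast components

We follow the general plan of Cirel'son and Gács, in which a noisy system simulates a slower and more reliable version of itself. Fix
$$A=10^5,\qquad r=4A,\qquad m=3r.$$
We write $t\pm s$ for the interval $[t-s,t+s]$, and similarly $U\pm s$ for a set $U$.

### 4.1 Relays and blocks

A *signal* is a piecewise constant function $\mathbb R\to\{0,1\}^m$, and its coordinates are called *tracks*.

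Every fast component is a *relay*, with parameters $N_0$, $\nu\ge10$ and $\eta$ to be chosen. Its state is a list of $10\nu$ entries, each consisting of a symbol in $\{0,1\}^m$ and a mark bit. At each ring of a Poisson clock of rate $\nu$, it drops the oldest entry and records its current input symbol, which it marks with probability $1/(\nu N_0)$. It is also *reset* to each of its states at rate $\eta$. Its output symbol is a function of its state, and this function may differ from relay to relay.

Thus $d=2^{10\nu(m+1)}$, and all off-diagonal rates lie in $[\eta,\nu+\eta]$. Rescaling time gives Assumption 2.1.

The rings, marks and resets, on the whole time axis, are the *noise*. A random set or function is *$s$-local* if its status at $t$ is determined by the noise in $t\pm s$. In particular, it does not depend on the input.

A *block* is a finite path of relays, each followed by a deterministic translation of time. The translations are only bookkeeping: since the noises are independent and stationary, they merely translate the law of the output. The *size* of a block is the sum over its relays of $10+|\text{translation}|$, regarded as a length of time.

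**Lemma 4.1** *Let a block have size at most $s/10$, and let $I$ be an interval. Outside an event of probability at most $e^{-s/10}$, determined by the noise in $I\pm s/2$, the output on $I$ is a function of the noise and the input on $I\pm s/2$. The same then holds for every final segment of the block.*

*Proof.* The state of a relay is determined by its noise and input since the $10\nu$-th most recent ring. Trace this dependence backward through the relays from the left end of $I$. Traces from other points of $I$ stay to the right of this one. The elapsed times $\tau_i$ are independent, with $\mathbb Ee^{\tau_i}=(1-1/\nu)^{-10\nu}\le e^{11}$. There are at most $s/100$ relays, so $\Pr(\sum\tau_i>s/4)\le e^{-s/10}$. Translations contribute at most $s/10$. ∎

### 4.2 Machines

A *reading* $V$ assigns to every binary signal $x$ a function $V(x):\mathbb R\to\{0,1,?\}$. It commutes with translation and with exchanging 0 and 1. The value $V(x)(t)$ depends only on $x$ on $t\pm1$, and equals $a$ if $x\equiv a$ there. We say that $x$ *reads $a$* at $t$ if $V(x)(t)=a$.

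**Definition 4.1** *A* machine of order $N$ *consists of a unit of time, no shorter than the original one, together with a reading and a collection of blocks of size at most $N/10$, called* operations. *All lengths of time are measured in this unit. The operations are a* rule *for every $g:(\{0,1\}^m)^3\to\{0,1\}^m$, and a* sampler *and a* decider *for every track.*

*Each operation has an $N$-local* fault set, *which meets any given unit interval with probability at most $N^{-A}$. For every $t$ outside it and every input the following hold, with $\theta=N^{-4}$.*

- **(M1) Forgetting.** *The output at $t$ is determined by the noise and the input on $t\pm N$. It is also the same for any two inputs whose tracks all read the same constants on $t\pm N$.*
- **(M2) Rules.** *Call the argument $x_i(t+s)$, $s\in\{-1,0,1\}$, known if input track $i$ reads a constant on $t+s\pm\theta$. If the known arguments determine a coordinate of $g(x(t-1),x(t),x(t+1))$, then that output track reads this value at $t$.*
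- **(M3) Samplers.** *There is a 15-local random function $\xi:\mathbb R\to\{0,1,?\}$ such that, for all $s$,*
$$\Pr(\xi=1\text{ on }s\pm3)\ge1/N,\qquad \Pr(\xi\ne0\text{ somewhere on }s\pm1)\le100/N.$$
*On the sampled track, the output reads 0 at $t$ if $\xi(t)=0$ or the input reads 0 on $t\pm\theta$. It reads 1 if $\xi(t)=1$ and the input reads 1 on $t\pm\theta$.*
- **(M4) Deciders.** *On the decided track, the output reads 0 at $t$ if the input reads 0 on $t\pm N/10$. If the input reads 0 on $t\pm N$ except possibly on $t\pm40$, then the output either reads 0 on $t\pm N/2$ or reads 1 on a subinterval of length 2. The latter holds if the input reads 1 on a subinterval of $t\pm40$ of length 2.*

*On their other tracks, samplers and deciders obey (M2) for the identity rule. Throughout, a constant means 0 or 1.*

Note that (M1) asserts equality of the actual signals, and not only of their readings.

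**Lemma 4.2** *For every $N_0\ge200$ there are $\nu,\eta$ for which a machine of order $N_0$ exists, with the original unit and $V(x)=x$.*

*Proof.* Each operation is one relay, whose output at $t$ is taken from its state at $t+5$.

- A rule applies $g$ to the entries of ages $6\nu,5\nu,4\nu$.
- A sampler outputs the entry of age $5\nu$, with the sampled track set to 0 unless some entry is marked. Let $\xi=1$ within distance 4 of a marked ring, $\xi=0$ farther than 6 from all of them, and $\xi={?}$ elsewhere. The two probabilities in (M3) are at least $1-e^{-2/N_0}$ and at most $14/N_0$.
- A decider outputs the entry of age $5\nu$, with the decided track replaced by its disjunction over all entries. The alternatives in (M4) correspond to whether some ring records a 1.

Declare a fault at $t$ if $t\pm N_0$ contains a reset, or an interval whose number of rings differs from its mean by more than $\nu\theta/2$. Away from faults (M1)–(M4) hold. Faults become as rare as required on taking $\nu$ large and then $\eta$ small. ∎

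**Theorem 4.1** *There is an absolute constant $N_*$ such that a machine of integer order $N\ge N_*$ yields a machine of order $N^2$, built from relays with the same parameters. Its unit is at most $N^A$ old units. Its reading is given, for some $G\ge1$ and in old units, by*
$$V'(x)(t)=a\iff\{s\in t\pm N^2G:V(x)(s)\ne a\}\text{ is covered by }3r\text{ intervals of length }NG, \tag{2}$$
*with value $?$ if this holds for neither $a=0$ nor $a=1$.*

The proof is in Appendix A.

*Remark.* The main obstacle is timing. An operation may move the boundary of a run of errors by $\theta$, and these displacements could add up linearly. Majority voting does not reduce them, and a child cannot ask its parent to wait. We therefore replace the signal by isolated pulses. By (M1), a pulse quickly forgets its microscopic state, so its displacement concentrates around a deterministic value. This produces delays far more accurate than the operations from which they are built.

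### 4.3 Proofs of Theorems 3.1 and 3.2

Put $N_k=N_0^{2^k}$, with $N_0\ge\max(N_*,200)$ so large that $\sum_k(2r+1)/N_k\le\delta$. Lemma 4.2 fixes $d$ and $K$. Theorem 4.1 then gives machines of all orders $N_k$, with readings $V_k$. For a stationary random binary signal $x$, averaging over the window in (2) gives, in the unit of order $N_k$,
$$\Pr\big(V_k(x)\ne a\text{ somewhere on }0\pm1\big)\le\Pr\big(V_{k+1}(x)(0)\ne a\big)+2r/N_k. \tag{3}$$

For Theorem 3.1, take the least $k$ with $N_k\ge n$. Concatenate $n$ identity rules of order $N_k$, with the zero signal as input. Let the first relay of the $i$-th rule have $Z_i$ as a parent, and complement track 1 of its input when $Z_i=1$. Let $\chi$ be track 1 of the last output.

With $Z$ fixed, the relays form a stationary Markov process with marginal $\pi_{\cdot|Z}$. If none of the $n$ fault sets meets $0\pm1$, the last output reads the parity at time 0, because $n\theta\le1$. The exceptional probability is at most $2nN_k^{-A}\le1/N_k$. Applying (3) at levels $k-1,\dots,0$ bounds the error of $\chi$ by $\delta$. Finally, $M\le nN_k^{A+1}$ and $N_k\le\max(N_0,n^2)$. ∎

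For Theorem 3.2, take $\delta=1/4$ and concatenate identity rules of orders $\dots,N_2,N_1,N_0$. Cut the path before the rule of order $N_k$, and feed it a constant input with $a$ on track 1. Let $e_j$ be the probability that track 1 of the output of order $N_j$ does not $V_j$-read $a$ at time 0. Then $e_k\le N_k^{-A}$, and (3) gives
$$e_j\le e_{j+1}+2r/N_j+N_j^{-A}.$$
Hence $e_0\le1/4$. Weak limit points of these equilibria as $k\to\infty$ are invariant for the infinite system, since the generators eventually agree on every local function (Liggett [1985], Chapter I). The limits for $a=0$ and $a=1$ differ. ∎

## 5 Discussion

We have shown that no distant ancestor can be dropped from the reduced CTBN on the strength of Assumption 2.1 alone. This is so although the graph is a polytree, the fast components share one time scale, and each of them is uniformly noisy. Any guarantee for pruning must use additional structure, such as weak coupling.

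Our constants are enormous, and the examples say nothing about typical networks. We have not shown that the phenomenon occurs with binary components, or with the same rate matrices at every position of the path. Both questions, and the smallest possible value of $K$, are left open.

## A Proof of Theorem 4.1

Lengths are in old units. Implied constants are absolute, and $o(\cdot)$ refers to $N\to\infty$. A *program* is a concatenation of operations, in which tracks that are not mentioned are passed on by the identity.

In the absence of faults, $k$ operations shorten an interval on which such an idle track reads a constant by at most $k\theta$ at each end. To *dilate by $k$* is to apply $x(t-1)\vee x(t)\vee x(t+1)$ exactly $k$ times. At each end, this extends an interval of length at least 2 that reads 1 by at least $k(1-\theta)$, and shortens one that reads 0 by at most $k(1+\theta)$. Likewise, $k$ operations delay a track by $k$, with error $k\theta$.

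### A.1 Probing

Let $\mu=N^{-j}$ for a constant $j$. To *thin* a track at intensity $\mu$, apply $j$ samplers to it. Call $t$ a *sure tick* if all $j$ functions $\xi$ equal 1 on $t\pm3$, and a *possible tick* if each is nonzero somewhere on $t\pm\frac12$. Both sets are 18-local. A point is a sure tick with probability at least $\mu$, and a unit interval contains a possible tick with probability $O(\mu)$.

In the absence of faults, the thinned track reads 1 on $t\pm2$ if $t$ is a sure tick and the input reads 1 on $t\pm3$. It reads 0 at $t$ if $t$ is not a possible tick, or if the input reads 0 on $t\pm1$.

There is a *gap* at $t$ if $t\pm N/(100\mu)$ contains no sure tick. By locality, a unit interval contains a gap with probability $e^{-\Omega(N)}$.

To *probe* is to thin and then apply a decider. The probe *fails* at $t$ if $t\pm5N$ contains a fault, or two possible ticks more than 40 apart. It fails in a given unit interval with probability $O(N^2\mu^2+N^{1-A})$.

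**Lemma A.1** *For every input there is a set $U$ such that, away from failures, the probed track reads 1 on $U\pm1$ and 0 outside $U\pm N$. Every point of $U$ is within $N$ of a possible tick $t$ for which the input does not read 0 throughout $t\pm1$. Every sure tick $t$ for which the input reads 1 on $t\pm3$ is within $N$ of $U$.*

*Proof.* The possible ticks form clusters of diameter at most 40, more than $4N$ apart. Apply the dichotomy in (M4) at a point of each cluster. If it gives an interval reading 1, put the midpoint of that interval in $U$. Between clusters, and at clusters where the thinned track reads 0, use the first assertion of (M4). ∎

### A.2 Accurate shifts

Put $L=N^{12001}$ and $H=N^3L$.

**Lemma A.2** *For either sign there is a number $S$ of that sign, with $L/2\le|S|\le3L/2$, and a program of $O(L)$ operations followed by a translation of $O(L)$, with the following property. It has a $3H$-local failure set, which meets an interval of length $L$ with probability $O(N^{-100})$. For $t$ outside this set and every input, output track 1 reads $a$ at $t$ if input track 1 reads $a$ on $t-S\pm N^{-90}L$. The same holds on tracks $2,\dots,m-1$ with 0 in place of $S$.*

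*Proof.* Set
$$P=N^{400},\quad\mu=P^{-23},\quad w=N/\mu,\quad f=w/N^3,\quad R=N^2w,\quad h=P^4.$$
Then $L=P^7w$. Let $\sigma=\pm w$ for track 1, according to the desired sign, and $\sigma=0$ for the other tracks.

A track has a *pulse at $u$* if it reads 1 on $[u+f,u+w-f]$, and the times in $u\pm10w$ at which it does not read 0 have infimum $u$ and supremum at most $u+w+f$. The pulse is *isolated* on an interval if, apart from it, all tracks read 0 there.

**Step 1: rounds.** A *round* treats the tracks $i=1,\dots,m-1$ in turn:

1. Probe track $i$ at intensity $\mu$, and dilate it by $w$.
2. Replace $x_i(t)$ by $x_i(t)\wedge\neg x_i(t-w)$, using track $m$ for the delayed copy. Then clear track $m$.
3. Delay track $i$ by $w+\sigma$.

It ends by permuting tracks $2,\dots,m-1$ cyclically. The round fails at $t$ if it has a fault, a failed probe or a gap there. This happens in a unit interval with probability $O(N^2\mu^2)$. A round has $O(w)$ operations. Without failures, its timing errors are therefore $O(\theta w+N)=o(f)$, and by (M1) dependence spreads by less than $R/2$.

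Consider a pulse at $u$, with no failure within $R$. Its probe gives a set $U\subset[u-2f,u+w+2f]$. Since there is no gap, $u^*=\min U$ exists and is at most $u+w/20$. Up to errors $o(f)$, the three instructions produce the intervals
$$[u^*-w,\ \max U+w],\qquad [u^*-w,\ u^*],\qquad [u^*+\sigma,\ u^*+\sigma+w].$$
So the pulse becomes a pulse at a point $u'$ with
$$|u'-\sigma-u|\le w/10,\qquad u'-\sigma\text{ within }f\text{ of a possible tick of its probe}. \tag{4}$$
No other nonzero readings arise, and none of this depends on the content of the other tracks.

**Step 2: merging.** Call $z$ *safe*, for a given track and round, if that track's probe has no possible tick in $z\pm5f$ or $z+w\pm5f$. A point is unsafe with probability $O(f\mu)=O(N^{-2})$.

Suppose that two inputs each have a pulse on this track within $f$ of a safe point $z$, isolated on $z\pm D$ with $D\ge R$. Suppose also that the round does not fail there. We claim that their outputs are *identical signals* on $z\pm(D-R/2)$.

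When the probe begins, the two signals read the same constants on all tracks, except within $3f$ of $z$ and $z+w$. By (M1), after thinning they are identical except within $4f$ of these points. By safety, within $5f$ of these points both then read 0 on all tracks. At every time, one of the two parts of (M1) therefore applies to the decider. Its two outputs are identical, and they stay identical for the rest of the round.

**Step 3: the speed of an isolated pulse.** Follow a pulse for $k\le h$ rounds. Before each round, translate the signal and that round's noise so that the pulse is at 0. Condition the translated noise on having no failure within $3hR$ of 0.

For a signal $x$ with a pulse at 0, isolated on $0\pm(k+1)R$, let $\varphi_k(x)$ be the expected displacement. By (M1) and induction, it depends only on $x$ on that interval. Let $\omega_k$ be the supremum of $|\varphi_k(x)-\varphi_k(x')|$ over such signals with pulses on the same track.

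Use the same noise for $x$ and $x'$. With probability at least $1/2$ the point 0 is safe, and Step 2 makes their futures agree. Otherwise their first displacements differ by at most $w$. Hence
$$\omega_k\le\tfrac12(w+\omega_{k-1}),\qquad\text{so}\qquad\omega_k\le w.$$
The Doob martingale of the total displacement thus has increments at most $2w$. By Azuma's inequality, the displacement is within $wh^{2/3}$ of its mean, except with probability $2e^{-h^{1/3}/8}$.

If $x$ has its pulse on one of the tracks $2,\dots,m-1$, and $x'$ has its pulse on the next track of the cycle, then
$$\varphi_h(x)=\varphi_{h-1}(x')+O(w)=\varphi_h(x')+O(w).$$
So we can choose values $v_1,v_0$ of $\varphi_h$ such that $\varphi_h=v_1+O(w)$ on track 1 and $\varphi_h=v_0+O(w)$ on all the other tracks. We speak of two *kinds* of pulses, and write $v$ for the relevant value.

A *leg* consists of $h$ rounds. A *reference run* starts in one of the first $N$ rounds of a leg and continues to the end of the leg. Its initial signal is the indicator of $[z,z+w]$ on one track, and zero on the others. The run is *regular* if the events on which we conditioned all occur and its displacement is within $2wh^{2/3}$ of $v$. Since $N=o(h^{2/3})$, it is irregular with probability
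$$O(h\cdot hR\cdot N^2\mu^2)=O(N^5P^{-15}).$$
Regularity depends only on the noise within $O(hR)$ of $z$.

**Step 4: the program.** Put $\mu_1=N^{100}/L$, $b=N/\mu_1$ and $\Delta=L/P$. Perform an initial round whose probes have intensity $\mu_1$, and then $P^3$ legs. Restore the order of the tracks, dilate them by $b$, and translate by $-P^3v_0$. Set $S=P^3(v_1-v_0)$. By (4), $0.8L\le|S|\le1.2L$.

The program fails at $t$ if one of the following occurs in $t\pm H$.

(a) A round fails, or another operation has a fault. The probability is $O(P^7HN^2\mu^2)=O(N^6P^{-9})$.

(b) Two possible ticks of the initial round, on different tracks or more than 40 apart, are within $\Delta$ of each other. The probability is $O(H\Delta\mu_1^2)=O(N^{-197})$.

(c) A reference run starting on the grid $f\mathbb Z$ is irregular. There are $O(P^3NH/f)=O(P^{10}N^7)$ runs, so the probability is $O(N^{12}P^{-5})$.

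(d) For some leg and starting track there are grid points $z_1,\dots,z_{N+1}$ such that, in each round $s\le N$, the point $z_s$ is unsafe, $|z_{s+1}-z_s|\le2w$, and $z_{s+1}-\sigma$ is within $2f$ of a possible tick. Ticks and safety refer to the track reached under the cyclic permutation.

To bound (d), fix $z_s$. There are $O(1)$ choices of $z_{s+1}$ with $z_{s+1}-\sigma$ within $10f$ of $z_s$ or $z_s+w$, and each succeeds with probability $O(f\mu)$. By locality, each of the other $O(w/f)$ choices succeeds with probability $O((f\mu)^2)$. The sum is $O(1/N)$. Rounds are independent, so (d) has probability at most $N^{O(1)}(O(1/N))^N$.

The same bounds hold on an interval of length $3H$. The failure set thus has the required probability and locality, and it does not depend on the input.

**Step 5: correctness.** Suppose that there is no failure at $t$. The initial round puts a pulse within $2w$ of each point of the sets $U$, and leaves zero readings elsewhere. By (b), the pulses are at least $\Delta-O(w)$ apart. We follow them in a window that starts as $t\pm H$ and loses $10hR$ at each end per leg, which is $o(H)$ in total.

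We claim that after $k$ legs every pulse in the window has moved by $kv+o(\Delta)$, uniformly in $k$. Assume this for the earlier legs. Pulses of the same kind then stay $\Delta/2$ apart during the current leg, so (4) applies.

Call a leg *crowded* for a pulse if another pulse is within $3hR$ of it when the leg begins. In a leg that is not crowded, (4) and the absence of (d) show that the grid point nearest to the pulse is safe in one of the first $N$ rounds. By Step 2 and (M1), the pulse coincides from then on with a reference run. By the absence of (c), it moves by $v+O(wh^{2/3})$.

In a crowded leg the error is $O(hw)$. Only pulses of the other kind cause crowding, and a pulse meets $O(L/\Delta)=O(P)$ of them. Each crowds it for $O(R/w)=O(N^2)$ legs, because their relative displacement is at least $0.8w$ per round, in a fixed direction. The accumulated error is therefore
$$O(P^3wh^{2/3}+PN^2hw)=O(P^{17/3}w)=o(\Delta),$$
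which proves the claim.

If input track 1 reads 0 on $t-S\pm3b$, then after the translation none of its pulses lies within $2b$ of $t$. If it reads 1 there, the absence of gaps gives a pulse within $b/2$ of $t$. In both cases the dilation produces the right reading, and $3b\le N^{-90}L$. The other tracks are treated identically. ∎

### A.3 Workspace and voting

The new machine must again have $m$ tracks, so we need to free some for intermediate results. Put
$$G=N^{21}L,\qquad\mu_2=N/G.$$
The new unit will be $\lambda=\Theta(N^{11}G)$.

Tracks 1–4 are work tracks, and tracks $5,\dots,m-1$ form the *file*. A *color* is a pair of file tracks, as in a superimposed code (Kautz and Singleton [1964]). There are $\binom{m-5}2\ge2m+(r+1)(2r+2)$ colors, which is as many as we will use. We need five procedures.

- To *grow* a work track by $D$, dilate it by $2L$. Then repeatedly take its disjunction with an accurate shift of itself, carried on track 1, until the shifts total $D+O(L)$ in each direction.
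- To *store* a track in an unused color, thin it at intensity $\mu_2$, dilate it by $2L$, and add it by disjunction to both tracks of the color. The signal before thinning is the *content* of the color.
- To *load* a color, copy the conjunction of its two tracks to a work track and grow it by $G$.
- To *pack*, thin all $m$ tracks at intensity $\mu_2$. Apply one rule that writes them into $m$ colors and clears the tracks outside the file. Then dilate the file by $2L$.
- To *unpack*, apply one rule that writes the conjunctions of $m$ chosen colors to the $m$ tracks, and dilate them by $G$.

Packing and unpacking need no workspace. Every program below uses $O(1)$ of these procedures, $O(\lambda/L)=O(N^{32})$ accurate shifts, and $O(\lambda)$ operations in all. While a file exists, only $O(L)$ operations lie outside accurate shifts. Its total timing error is thus $o(L)$.

Divide the program into *steps*: accurate shifts, probes, thinnings outside probes, and the remaining single operations. Divide time into *cells* of length $G$. There are two kinds of *mishap*.

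- A *failure* is a pair of a step and a cell, such that the step fails or has a fault in the cell, or has a gap there at intensity $\mu_2$.
- A *collision* is a cell containing a possible tick of one color within $7L$ of a possible tick of another.

**Lemma A.3** *In an interval of length $O(N^2\lambda)$, the expected number of mishaps is $O(N^{-6})$, and there are more than $r$ with probability $o(N^{-2A})$.*

*Proof.* The length is $O(N^{34}L)$. Collisions contribute $O(N^{34}L\cdot L\mu_2^2)=O(N^{-6})$, and accurate shifts contribute $O(N^{32+34-100})$. The $O(G)$ other operations contribute $O(N^{56}L^2N^{-A})$ through faults. Gaps contribute $e^{-\Omega(N)}$. Pairs of ticks in probes contribute $O(N^{36}L\mu_2^2)$, since all probes below have intensity at most $\mu_2$.

If there are more than $r$ mishaps, then at least $r/10$ are of one kind and lie in cells with the same index modulo 5. Such mishaps are independent, by locality and because different steps use different relays. The probability is therefore $O(N^{-6r/10})=o(N^{-2A})$. ∎

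From now on we work in a window with at most $r$ mishaps. Statements about readings hold outside margins of length $O(\lambda)$ at its ends.

Away from mishaps, the conjunction of a color's tracks reads 1 within $L$ of each of its sure ticks around which the content reads 1. It reads 0 except within $3L$ of its possible ticks around which the content does not read 0. Indeed, near a tick of another color, one of its two tracks does not belong to that color and reads 0. Consequently, *loading or unpacking gives the reading $a$ at $t$ if the content reads $a$ on $t\pm2G$ and no cell with a mishap is within $3G$ of $t$.*

Let $\Phi$ be a Boolean function of $O(1)$ arguments, each being a color at a time offset $s=O(\lambda)$. To *evaluate* $\Phi$, write it as the disjunction of all its implicants, a hazard-free form that goes back to Huffman [1957]. For each literal, load its color and move it on track 1 by accurate shifts to within $O(L)$ of the offset. Accumulate the conjunctions on track 3 and their disjunction on track 4, initializing these tracks first.

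Call an argument *certain* at $t$ if its content reads a constant on $t+s\pm3G$ and no cell with a mishap is within $4G$ of $t+s$.

**Lemma A.4** *If the certain arguments determine $\Phi$ at $t$, then the result reads that value at $t$, except within $O(G)$ of at most two points for each failure that occurs during the evaluation.*

*Proof.* If the value is 1, the certain arguments themselves form an implicant. If it is 0, every implicant contains a literal that they falsify. This gives the result wherever the work tracks are undamaged.

A failure damages the accumulators only near its cell. Its damage to the loaded copy has extent $O(G)$ and is carried to one other place, after which that copy is overwritten. Damage to the file is covered by the definition of certainty. ∎

Storing and unpacking add exceptions only near the at most $r$ mishaps. So there are at most $3r$ exceptional intervals in total, each of length $O(G)$. By (2):

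$$\text{a value determined by the certain arguments throughout }t\pm N^2G\text{ is }V'\text{-read at }t. \tag{5}$$

The *vote* of a color is the majority of its $8r+1$ arguments at offsets $3NGi$, $|i|\le4r$. Suppose that the content $V'$-reads $a$ at $t$. Each of the $3r$ intervals in (2), and each mishap, spoils at most one argument. The remaining $4r+1$ arguments are certain and equal to $a$, so they determine the vote.

### A.4 The new operations

**The unit.** Let $B$ be the program that sets track 2 to 1 and probes it at intensity $\mu_3=N^{-13}/G$. Let $U^\circ$ be the set on which its output track 2 reads 1 when its input is the zero signal. This random set is stationary.

By Lemma A.1 and the bounds preceding it, $U^\circ$ meets an interval of length $s\in[N^2,1/\mu_3]$ with probability $\Theta(\mu_3s)$. Let $\lambda$ be the least integer length for which this probability is at least $2/N^2$. Then $\lambda=\Theta(N^{11}G)\le N^A$, and by subadditivity the probability is at most $3/N^2$.

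The new machine is allowed a timing error of $N^{-8}\lambda=\Theta(N^3G)$. Each use of (5) costs only $O(N^2G)$.

**Rules.** Pack the input. Evaluate each coordinate of $g$ as a function of the votes of the input colors at offsets $-\lambda,0,\lambda$. Store the results and unpack them. Property (M2) follows from (5). Samplers and deciders treat their idle tracks in the same way.

**Samplers.** Pack, run $B$, grow track 2 by $5\lambda$, and store it. The output on the sampled track is the conjunction of this color with the vote of the input.

Call $t$ *disturbed* if within $10\lambda$ of it there is a mishap, or a possible tick of $B$ within $4L$ of a possible tick of the packing. An interval of length $O(\lambda)$ contains a disturbed point with probability
$$O(N^{-6})+O(\lambda\mu_3L\mu_2)=O(N^{-6}).$$
At an undisturbed $t$, put $\xi'(t)=1$ if $t$ is within $4\lambda$ of $U^\circ$, and $\xi'(t)=0$ if it is farther than $6\lambda$. In all other cases put $\xi'(t)={?}$. By (M1), $\xi'$ is $15\lambda$-local. The two probabilities in (M3) are at least $2/N^2-O(N^{-6})$ and at most $42/N^2+O(N^{-6})$, as required.

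Near an undisturbed $t$, all tracks of the packed signal read 0 within $L$ of each possible tick of $B$. By (M1), within $L/2$ of these ticks $B$ has the same output as it has on the zero input. Elsewhere both outputs read 0 on track 2. Hence the grown track reads 1 within $4.5\lambda$ of $U^\circ$ and 0 farther than $5.5\lambda$ from it. Now (M3) follows from (5).

**Deciders.** We repeat a vote in several phases, one of which must be free of failures, as in protocols for Byzantine agreement (Berman and Garay [1989]). Pack, let $c_0$ be the color of the decided track, and put $\rho_i=4^i\cdot41\lambda$.

Phase $i$, for $i=1,\dots,r+1$, consists of $2r+1$ *trials*. A trial evaluates the vote of $c_{i-1}$, probes it at intensity $\mu_2$, grows it by $2\rho_{i-1}$, and stores it. The phase then evaluates the majority of these $2r+1$ colors and stores it in $c_i$. The output is the vote of $c_{r+1}$.

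Assume the hypothesis of the dichotomy in (M4). We show by induction that, in the window, the content of $c_i$ $V'$-reads 0 outside $t\pm\rho_i$.

Call a trial *sound* if it has no failure in the window. Its vote has no exceptional points, so its probe has $U\subset t\pm(\rho_{i-1}+O(N))$. There are two possible answers.

- *No:* $U$ is empty, and the result reads 0 throughout the window.
- *Yes:* the result reads 1 on $t\pm\rho_{i-1}/2$ and 0 outside $t\pm3.5\rho_{i-1}$.

Every phase has at least $r+1$ sound trials, so (5) gives the induction step.

If $r+1$ sound trials agree, then $c_i$ either $V'$-reads 0 throughout or $V'$-reads 1 on $t\pm10\lambda$. In the first case every sound trial of the next phase answers no. In the second, having no gaps, every one answers yes. An agreement therefore persists. Some phase has only sound trials, and $r+1$ of them agree. This proves the dichotomy.

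If the input $V'$-reads 1 on an interval of length $\lambda$, all sound trials already answer yes in phase 1. If it $V'$-reads 0 on $t\pm N^2\lambda/10$, they all answer no in that smaller window. This proves the rest of (M4).

**Forgetting, faults and size.** A *refresh* is the new identity rule just described, followed by one old identity rule. Begin every new operation with $r+1$ refreshes. They add a timing error of $O(N^2G)$, which leaves the preceding arguments intact. The resulting block has size $O(N\lambda)\le N^2\lambda/10$.

Declare a fault at $t$ in either of two cases:

- there are more than $r$ mishaps in the cells meeting $t\pm0.8N^2\lambda$;
- the exceptional event of Lemma 4.1 occurs for the interval $[k\lambda,(k+1)\lambda]$ containing $t$, with $s$ equal to $N^2$ new units.

This set is $N^2$-local in the new unit. By Lemmas 4.1 and A.3, it meets a new unit interval with probability at most $N^{-2A}$. Outside it, Lemma 4.1 gives the first part of (M1).

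For the second part, let two inputs $V'$-read the same constants on $t\pm N^2\lambda$. The refreshes preserve these readings, and one of them has no mishap in the window. In that refresh, the unpacked signals $V$-read the same constants on all tracks. By the old (M1), its last operation makes them identical on $t\pm0.7N^2\lambda$. Lemma 4.1, applied to the remaining segment of the block, shows that the outputs agree at $t$. This completes the proof of Theorem 4.1. ∎
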